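\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ud}{u^\dag}
\DeclareMathOperator*{\esup}{ess\,sup}
\DeclareMathOperator*{\einf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp conditions for the convergence of level-sets in total variation regularization with smoothing operators}
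\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove Hausdorff convergence of level-sets and graphs in total variation regularization under conditions dictated by the smoothing of the forward operator. The source condition is weakened to an integrability condition, the measurement space is arbitrary, and the regularization parameter may be much smaller than previously allowed, or be chosen by the discrepancy principle. For operators that smooth by an exact finite order, our a priori parameter choice is necessary and sufficient: for the planar Radon transform with noise level $\delta$ it reads $\delta^{4/3}/\alpha\to0$. We also obtain convergence rates, and cover Gaussian deblurring of images for which the source condition fails.
\end{abstract}

\section{Introduction}
Total variation regularization is mostly used to recover objects with sharp boundaries, and one would like these boundaries to converge uniformly as the noise disappears. Convergence in $L^p$ does not guarantee this, because it tolerates small spurious objects far from the true ones. Convergence of level-sets in Hausdorff distance was obtained in \cite{CDPP} for planar denoising and in \cite{IMS} for linear inverse problems in the plane.

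For general operators, the most complete result we know of is due to Iglesias and Mercier \cite[Thms.\ 2 and 3]{IM}. It concerns the minimizers of
\begin{equation}\label{eq:P}
\inf_{u\in L^q(\Omega)}\ \frac1\sigma\|Au-f-w\|_Y^\sigma+\alpha\TV(u),\tag{$P_{\alpha,w}$}
\end{equation}
where $\Omega\subseteq\R^d$, $d\gs2$, $q\ls d':=d/(d-1)$, and $A:L^q(\Omega)\to Y$ is bounded and linear. They show that almost every level-set converges to that of a solution $\ud$ of $Au=f$ with minimal total variation, under four assumptions. The first is the source condition of \cite{BO},
\begin{equation}\label{eq:SC}
A^\ast p\in\partial\TV(\ud)\quad\text{for some }p\in Y^\ast.
\end{equation}
The second is that $\|w\|_Y^{\sigma-1}/\alpha$ stays bounded (by an explicit constant if $q=d'$), and the question of a posteriori rules is raised in \cite[Sec.\ 4]{IM}. The remaining two are uniform convexity properties of $Y$ and $Y^\ast$ and, when $q<d'$, a common compact support for the minimizers.

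Related work either keeps a source condition or restricts the operator. Imperfect forward models are treated in \cite{BKR}, and uniform $L^\infty$ bounds are derived in \cite{BIM} from \eqref{eq:SC} and the same parameter choice. Strengthened source conditions give smooth convergence of planar shapes in \cite{DDP}, and rates in measure for the anisotropic total variation in \cite{HW}. In \cite{IM2} the source condition is removed for denoising, when the exact data is a characteristic function or there is no noise.

Our aim is to show that all four assumptions can be weakened or dropped as soon as $A$ smooths at all, for instance if $q<d'$ or $A$ is compact, and to find out how far one can go. We measure smoothing by a modulus $\omega$ (Definition \ref{def:mod}). It determines a resolution $r_A(\delta)$, roughly the size of the largest object of unit contrast that can be hidden in noise of norm $\delta$. In place of \eqref{eq:SC} we use an integrability condition, \eqref{eq:D} below, on the amount by which \eqref{eq:SC} fails. Our main result, Theorem \ref{thm:main}, gives Hausdorff convergence of the graphs, and of all but countably many level-sets and their boundaries, whenever $\|w\|_Y\ls\delta$ and
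\begin{equation}\label{eq:intro}
\frac{\delta^\sigma}{\alpha}=o\big(r_A(\delta)^{d-1}\big),
\end{equation}
or when $\alpha$ is chosen by the discrepancy principle. It contains \cite[Thms.\ 2 and 3]{IM}.

If one only uses that $A$ is bounded on $L^q$ with $q<d'$, then \eqref{eq:intro} reads $\delta^{\sigma-q/d'}/\alpha\to0$, and any variational source condition with H\"older exponent larger than $q/d'$ is enough. In \cite{IM} both occurrences of $q/d'$ are replaced by $1$. More smoothing gives more. For Gaussian deblurring, \eqref{eq:intro} is within a logarithmic factor of the classical requirement $\delta^\sigma/\alpha\to0$, and planar shapes with $C^{1,\beta}$ edges, $\beta>1/2$, are admissible, whereas \eqref{eq:SC} forces analytic edges.

For moduli of power type both hypotheses are optimal. The integrability condition cannot be weakened within the class of operators with a given modulus (Theorem \ref{thm:ghost}). The parameter choice \eqref{eq:intro} is necessary for \emph{each} operator obeying a matching lower bound and \emph{each} admissible $\ud$ (Theorem \ref{thm:sharp}).

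\subsection{Preliminaries}
Throughout, $\Omega\subseteq\R^d$ is any nonempty open set, $1\ls q\ls d'$, $\sigma\gs1$, and $Y$ is any Banach space, with norm $\|\cdot\|$. Functions on $\Omega$ are extended by zero and $\TV(u):=|Du|(\R^d)$. We thus treat the whole space and Dirichlet conditions, but not Neumann conditions. We set
\[X:=\{u\in L^q(\Omega)\mid \TV(u)<\infty\},\]
and assume that $Au=f$ has a solution $\ud\in X$ of minimal total variation, called a minimal solution. For a kernel $k$ we write $k_r:=r^{-d}k(\cdot/r)$.

\paragraph{Level-sets and graphs.}
We use the standard theory of functions of bounded variation \cite{AFP}, in particular the Sobolev inequality $\Theta_d\|u\|_{L^{d'}}\ls\TV(u)$ for $u\in X$. Here $\Theta_d=d|B(0,1)|^{1/d}$, and equality holds for characteristic functions of balls. With H\"older's inequality it gives
\begin{equation}\label{eq:small}
\|\phi\|_{L^p}\ls\Theta_d^{-1}r^{d/p-d+1}\TV(\phi)\qquad\text{if }|\{\phi\ne0\}|\ls r^d\text{ and }1\ls p\ls d'.
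\end{equation}
The Hausdorff distance $d_H(E,F)$ is the infimum of the $t>0$ such that $E\subseteq F+B(0,t)$ and $F\subseteq E+B(0,t)$. Since it is sensitive to null sets, we fix representatives.

\begin{definition}
The essential closure of $E\subseteq\R^d$ is the set of $x$ with $|E\cap B(x,r)|>0$ for all $r>0$. We denote by $E^s(u)$ and $F^s(u)$ the essential closures of $\{u>s\}$ and $\{u\ls s\}$, and by $\partial^su:=E^s(u)\cap F^s(u)$ the boundary of the level-set, which is the support of $D1_{\{u>s\}}$. The completed graph of $u$ (compare \cite{Sen}) is
\[\Gamma(u):=\{(x,t)\in\R^{d+1}\mid \underline u(x)\ls t\ls\overline u(x)\},\]
where $\overline u(x):=\lim_{r\to0}\esup_{B(x,r)}u$ and $\underline u(x):=\lim_{r\to0}\einf_{B(x,r)}u$.
\end{definition}

The closed sets $E^s(u)$ and $F^s(u)$ cover $\R^d$, so a ball that meets both also meets $\partial^su$.

\paragraph{Smoothing of the forward operator.}
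We measure smoothing by how little the data must change when a concentrated function is exchanged for one with half its total variation.

\begin{definition}\label{def:mod}
A continuous nondecreasing function $\omega:(0,1]\to(0,\infty)$ with $\omega(0^+)=0$ is a \emph{smoothing modulus} of $A$ if for all $r\in(0,1]$ and $\phi\in X$ with $|\{\phi\ne0\}|\ls r^d$ there is $\psi\in X$ with
\begin{equation}\label{eq:mod}
\TV(\psi)\ls\tfrac12\TV(\phi)\quad\text{and}\quad\|A(\phi-\psi)\|\ls\omega(r)\TV(\phi).
\end{equation}
The corresponding \emph{resolution} $r_A$ is the inverse function of $\mu(r):=r^{d-1}\omega(r)$.
\end{definition}

\begin{prop}\label{prop:mod}
\begin{enumerate}[label=(\roman*)]
\item If $q<d'$, then $A$ has a modulus $Cr^\gamma$ with $\gamma=d/q-d+1$.
\item If $q=d'$ and $A$ is compact, then $A$ has a modulus.
\item Let $\Omega$ be $\R^d$ or a bounded Lipschitz domain. If $\|Av\|\ls C\|v\|_{H^{-m}(\R^d)}$ on $X$ and $\gamma:=m+1-d/2>0$, then $A$ has a modulus $C'r^\gamma$.
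\end{enumerate}
\end{prop}
\begin{proof}
For (i), take $\psi=0$ and use \eqref{eq:small}. For (ii), take $\psi=0$ again. Any sequence with $\TV(\phi_n)\ls1$ and $|\{\phi_n\neq0\}|\to0$ tends weakly to zero in $L^{d'}$, so $A\phi_n\to0$. The best constant $\omega_0(r)$ in \eqref{eq:mod} therefore tends to zero with $r$, and $\omega(r)=r+r^{-1}\int_r^{2r}\omega_0$ is a modulus.

For (iii), consider the cubes $Q$ of a grid of side $h$ that meet $\Omega$. There are $c,h_0>0$ such that for $h\ls h_0$ each $\Omega\cap3Q$ contains a ball $B_Q$ of radius $ch$. Fix an integer $N\gs\gamma$, and let $\int K_Q(x,y)g(y)\dd y$ be the Taylor polynomial of degree $N-1$ of $g$ averaged over $B_Q$ \cite[Ch.\ 4]{BS}. The function $K_Q(x,\cdot)$ is smooth, vanishes outside $B_Q$, and satisfies $|K_Q|+h|\nabla_yK_Q|\ls Ch^{-d}$ for $x\in Q$. Let $Tg$ equal this polynomial on each $Q$. The kernel bound and the Bramble--Hilbert lemma give
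\[\|g-Tg\|_{L^d(\Omega)}\ls C\min\big(\|g\|_{L^d(\R^d)},\,h^N\|\nabla^Ng\|_{L^d(\R^d)}\big).\]
We apply the first bound to the frequencies of $g$ above $1/h$ and the second to those below. By the Sobolev inequality $\|g\|_{L^d}\ls C\||\xi|^{d/2-1}\hat g\|_{L^2}$, this yields $\|g-Tg\|_{L^d(\Omega)}\ls Ch^\gamma\|g\|_{H^m}$.

Now let $\psi:=\sum_Q\int_QK_Q(x,\cdot)\phi(x)\dd x$. It vanishes outside $\Omega$, and by \eqref{eq:small}
\[\|\psi\|_{L^1}+h\TV(\psi)\ls C\|\phi\|_{L^1}\ls Cr\TV(\phi).\]
For $h=Mr$ with $M$ a large constant, $\psi\in X$ thus satisfies the first part of \eqref{eq:mod}. The second follows from $|\int(\phi-\psi)g|=|\int\phi\,(g-Tg)|\ls Cr^\gamma\TV(\phi)\|g\|_{H^m}$. If $Mr>h_0$ we take $\psi=0$ and enlarge the constant.
\end{proof}

\paragraph{Violation of the source condition.}
The amount by which \eqref{eq:SC} fails is measured by the distance function of approximate variational source conditions, used for convergence rates in \cite{Fle,HKM}:
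\begin{equation}\label{eq:dist}
\D(\lambda):=\sup_{v\in X}\big(\TV(\ud)-\TV(v)-\lambda\|Av-f\|\big),\qquad\lambda\gs0.
\end{equation}
It is nonincreasing, takes values in $[0,\TV(\ud)]$, and is the same for all minimal solutions. Our assumption is
\begin{equation}\label{eq:D}
\int_0^1\D\Big(\frac c{\omega(r)}\Big)\frac{\dd r}{r^d}<\infty\quad\text{for every }c>0.\tag{D}
\end{equation}
Under \eqref{eq:SC} we have $\D(\lambda)=0$ for $\lambda\gs\|p\|_{Y^\ast}$, so \eqref{eq:D} holds for every modulus. For a modulus of power type, $\omega(r)=Cr^\gamma$, we put
\begin{equation}\label{eq:theta}
\theta:=\frac{d-1}{d-1+\gamma}\in(0,1),
\end{equation}
which equals $q/d'$ in Proposition \ref{prop:mod}(i). Then $r_A(\delta)^{d-1}$ is a multiple of $\delta^\theta$, and \eqref{eq:D} becomes
\begin{equation}\label{eq:Dpower}
\int_1^\infty\D(\lambda)\,\lambda^{\frac\theta{1-\theta}}\,\frac{\dd\lambda}\lambda<\infty.
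\end{equation}
This holds if $\TV(\ud)-\TV(v)\ls C\|Av-f\|^\beta$ on $X$ for some $\beta\in(\theta,1)$, because then $\D(\lambda)\ls C\lambda^{-\beta/(1-\beta)}$.

\subsection{Organization of the paper}
We start in Section \ref{sec:ghost} with a counterexample: when \eqref{eq:D} fails, spurious objects of arbitrarily high contrast can appear even for exact data.

In Section \ref{sec:am} we show that regularized solutions almost minimize the total variation under perturbations of small support. We argue on the primal problem, since in our regime the dual solutions need not be bounded. Section \ref{sec:main} turns this property into local bounds, which take the place of the density estimates of \cite{CDPP,IMS,IM}, and proves the main theorem.

Section \ref{sec:res} deals with operators that also obey a lower bound, for which we obtain rates and the necessity of the parameter choice. Section \ref{sec:ex} applies the results to the Radon transform and to Gaussian deblurring.

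\section{The distance function matters: spurious objects from exact data}\label{sec:ghost}
The following result shows that no bound $\D\ls\D_0$ is sufficient unless it already implies \eqref{eq:Dpower}. It includes the critical exponent $q=d'$ as the case $\gamma=0$, in which every positive $\D_0$ qualifies.

\begin{theorem}\label{thm:ghost}
Let $\gamma\gs0$ and let $\D_0:[0,\infty)\to(0,\infty)$ be nonincreasing with $\int_0^1\D_0(r^{-\gamma})r^{-d}\dd r=\infty$. Let $\Omega=B(0,3)$, $q=\max(1,d/(d-1+\gamma))$, $Y=\ell^2$ and $\sigma=2$. Then there are a bounded operator $A:L^q(\Omega)\to Y$, with a modulus $Cr^\gamma$ if $\gamma>0$, and data $f$ such that:
\begin{enumerate}[label=(\roman*)]
\item the minimal solution $\ud$ is unique and bounded, and $\D\ls\D_0$;
\item the minimizers $u_\alpha$ of $(P_{\alpha,0})$ are unique, and $\TV(u_\alpha-\ud)\to0$ as $\alpha\to0$;
\item for every $s>0$ we have $d_H(E^s(u_\alpha),E^s(\ud))\gs1$ for all small $\alpha$.
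\end{enumerate}
\end{theorem}
\begin{proof}
The operator will confuse a row of disjoint balls with a pile of concentric ones.

\emph{Radii and masses.} If $\gamma>0$, let $r_j=4^{-j}$ for $j\gs1$. If $\gamma=0$, choose $r_1\ls1/4$ and $r_{j+1}\ls r_j/4$ with $r_j^{d-1}\ls\D_0(\sqrt{2j})$. Put
\[\lambda_j:=\Big(2\sum_{i\ls j}r_i^{-2\gamma}\Big)^{1/2},\qquad M_j:=\min\big(\D_0(\lambda_j),r_j^{d-1}\big),\qquad y_j:=M_j-M_{j+1}\gs0,\]
and $\lambda_0:=0$. We have $\sum_jM_jr_j^{1-d}=\infty$. For $\gamma=0$ this is clear, and for $\gamma>0$ it follows from $\lambda_j\ls Cr_j^{-\gamma}$, the monotonicity of $\D_0$ and the divergence of the integral. Since $M_j=\sum_{i\gs j}y_i$ and $\sum_{j\ls i}r_j^{1-d}\ls2r_i^{1-d}$, the numbers
\[h_j:=y_j/P_j,\qquad\text{where }P_j:=\per(B(0,r_j)),\]
satisfy $\sum_jh_j=\infty$. They are bounded because $y_j\ls r_j^{d-1}$.

\emph{The operator.} Let $x_j=(1+4r_j)e_1$, $B_j=B(x_j,r_j)$ and $B_j'=B(0,r_j)$. Let $z(x)=\chi(|x|)x/|x|$, where $\chi\in C_c^\infty((1/2,2))$ has values in $[0,1]$ and equals $1$ exactly at $1$. The fields $z_j=z((\cdot-x_j)/r_j)$ and $z_j'=z(\cdot/r_j)$ have pairwise disjoint supports in $\Omega$. With $\eps_j\in(0,1]$ to be chosen, define
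\[a_j(u):=\int u\div z_j,\qquad b_j(u):=\int u\div z_j',\]
\[(Au)_j:=r_j^\gamma\big(a_j(u)+(1+\eps_j)b_j(u),\ \eps_jb_j(u)\big).\]
By H\"older's inequality $r_j^\gamma|a_j(u)|\ls C\|u\|_{L^q(\operatorname{supp}z_j)}$, and likewise for $b_j$. As $q\ls2$, the operator $A$ is bounded. By disjointness of the supports,
\[\Big\|\sum_jc_j\div z_j\Big\|_{H^m}^2\ls C\sum_jc_j^2\,r_j^{d-2-2m}\]
for integers $m\gs0$, hence for all real $m\gs0$ by interpolation, and the same holds for the $z_j'$. Taking $m=\gamma+d/2-1$ we get $\|Au\|\ls C\|u\|_{H^{-m}}$ by duality. For $\gamma>0$, Proposition \ref{prop:mod}(iii) then provides the modulus.

The function $\sum_j(|z_j|+|z_j'|)$ is at most $1$, with equality only on the spheres $\partial B_j$ and $\partial B_j'$. Therefore
\begin{equation}\label{eq:ell1}
\sum_j\big(|a_j(u)|+|b_j(u)|\big)\ls\TV(u)\quad\text{for }u\in X.
\end{equation}
Equality forces $Du$ to be concentrated on these spheres, so that $u=\sum_j(a_j1_{B_j}+b_j1_{B_j'})/P_j$. Conversely, for summable $(a_j,b_j)$ this formula defines $u\in X$ with $a_j(u)=a_j$, $b_j(u)=b_j$ and equality in \eqref{eq:ell1}.

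\emph{Proof of (i).} Let $\ud:=\sum_jh_j1_{B_j}$ and $f:=A\ud$. The equation $Av=f$ means that $a_j(v)=y_j$ and $b_j(v)=0$ for all $j$, so $\ud$ is the unique minimal solution. For any $v\in X$, the difference of the two components of $(Av-f)_j$ is $r_j^\gamma(a_j(v)+b_j(v)-y_j)$. By \eqref{eq:ell1} and the Cauchy--Schwarz inequality, $\TV(v)\gs\sum_{i\ls j}y_i-\lambda_j\|Av-f\|$. Hence for $\lambda_j\ls\lambda<\lambda_{j+1}$,
\[\D(\lambda)\ls\D(\lambda_j)\ls M_{j+1}\ls\D_0(\lambda_{j+1})\ls\D_0(\lambda).\]

\emph{Proof of (ii).} By \eqref{eq:ell1} and its equality case, $(P_{\alpha,0})$ splits into the strictly convex problems
\[\min_{a,b\in\R}\ \tfrac12\big(a+(1+\eps)b-y\big)^2+\tfrac12\eps^2b^2+t(|a|+|b|),\qquad(\eps,y,t)=(\eps_j,y_j,\alpha r_j^{-2\gamma}).\]
The optimality conditions show that the solution is
\[(a,b)=\begin{cases}\Big(y-\dfrac{(1+2\eps)t}\eps,\ \dfrac t\eps\Big)&\text{if }t\ls\dfrac{\eps y}{1+2\eps},\\[8pt]
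\Big(0,\ \dfrac{((1+\eps)y-t)^+}{(1+\eps)^2+\eps^2}\Big)&\text{otherwise.}\end{cases}\]
We have $a,b\gs0$, $a+b\ls y$, and $(a,b)\to(y,0)$ as $t\to0$. So (ii) follows by dominated convergence.

\emph{Proof of (iii).} The formula also shows that $b\gs y/10$ if $\eps y\ls t\ls y/2$. Let $H(\alpha)$ be the sum of the $h_j$ over the finitely many $j$ with $\alpha\ls y_jr_j^{2\gamma}/2$. It increases to infinity as $\alpha$ decreases to zero. Choose $\beta_j\downarrow0$ with $H(\beta_j)\gs2\sum_{i\ls j}h_i$, and then $\eps_j$ with $\eps_jy_jr_j^{2\gamma}\ls\beta_j$.

Given $\alpha$, the indices with $\alpha<\eps_jy_jr_j^{2\gamma}$ are finite in number. If $J$ is the largest of them, then $\alpha<\beta_J$, so they contribute at most $\sum_{i\ls J}h_i\ls H(\beta_J)/2\ls H(\alpha)/2$ to $H(\alpha)$. Consequently
\[\sum_jb_j(u_\alpha)/P_j\gs H(\alpha)/20\to\infty.\]
For $s>0$ and small $\alpha$ we thus have $0\in E^s(u_\alpha)$, whereas $E^s(\ud)$ does not meet $B(0,1)$.
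\end{proof}

\section{Convergence and almost minimality of regularized solutions}\label{sec:am}
From now on $\alpha_n>0$, $\delta_n>0$, $\delta_n\to0$ and $\|w_n\|\ls\delta_n$, and $u_n$ is a minimizer of $(P_{\alpha_n,w_n})$. We consider three settings.
\begin{enumerate}[label=(H\arabic*)]
\item $A$ has a modulus $\omega$, condition \eqref{eq:D} holds, $\alpha_n\to0$, and
\begin{equation}\label{eq:choice}
\frac{\delta_n^\sigma}{\alpha_n\,r_A(\delta_n)^{d-1}}\to0.
\end{equation}
\item $A$ has a modulus $\omega$, condition \eqref{eq:D} holds, and $\alpha_n$ obeys the discrepancy principle: for some constants $1<\tau\ls\tau'$,
\[\tau\delta_n\ls\|Au_n-f-w_n\|\ls\tau'\delta_n.\]
\item $q=d'$ and the hypotheses of \cite[Thm.\ 3]{IM} hold.
\end{enumerate}
The last setting is included so that our conclusions also apply to the operators without smoothing treated in \cite{IM}. We use only the following consequences of it \cite[Secs.\ 3 and 4]{IM}. Condition \eqref{eq:SC} holds, $\alpha_n\to0$, and $\|w_n\|^\sigma/\alpha_n\to0$. Moreover, there are $v_n\in\partial\TV(u_n)$, a sequence $v_n^0$ converging strongly in $L^d$, and $\eta<\Theta_d$ such that
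\begin{equation}\label{eq:crit}
\|v_n-v_n^0\|_{L^d}\ls\eta.
\end{equation}

\begin{prop}\label{prop:conv}
In each of the three settings $\limsup_n\TV(u_n)\ls\TV(\ud)$ and $Au_n\to f$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $q=d'$, or $|\Omega|<\infty$, or the $u_n$ have a common compact support, then every subsequence of $(u_n)$ has a further subsequence converging in $L^1_{\mathrm{loc}}(\R^d)$ to a minimal solution.
\item If $u_n\to\ud$ in $L^1_{\mathrm{loc}}(\R^d)$, then $|\{|u_n-\ud|>\eps\}|\to0$ for every $\eps>0$.
\end{enumerate}
\end{prop}
\begin{proof}
The first two claims follow from
\[\|Au_n-f-w_n\|^\sigma+\sigma\alpha_n\TV(u_n)\ls\|w_n\|^\sigma+\sigma\alpha_n\TV(\ud),\]
using $\alpha_n\to0$ and $\|w_n\|^\sigma/\alpha_n\to0$ in (H1) and (H3), and the bounds on the residual in (H2). By compactness, a subsequence converges in $L^1_{\mathrm{loc}}$ and weakly in $L^{d'}$. In the cases listed in (i) it also converges weakly in $L^q$. The limit then solves $Au=f$, and it is minimal by lower semicontinuity.

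For (ii), let $\chi$ be a $1$-Lipschitz function with values in $[0,1]$, equal to $0$ on $B(0,R)$ and to $1$ outside $B(0,R+1)$. The Sobolev inequality for $\chi\,(|u_n|-\eps)^+$ gives
\[\Theta_d\,\eps\,\big|\{|u_n|>2\eps\}\setminus B(0,R+1)\big|^{1/d'}\ls|Du_n|(\R^d\setminus B(0,R))+\int_{R<|x|<R+1}(|u_n|-\eps)^+.\]
By the bound on $\TV(u_n)$ and lower semicontinuity of the variation in $B(0,R)$, the upper limit of the right side is at most the same expression for $\ud$. That expression tends to zero as $R\to\infty$, because $(|\ud|-\eps)^+$ is integrable. Together with convergence in measure on bounded sets, this proves (ii).
\end{proof}

The same compactness argument shows that \eqref{eq:P} has minimizers if $q=d'$ or $|\Omega|<\infty$. In the remaining case their existence is an assumption.

By \eqref{eq:dist}, the variation of $\ud$ cannot be lowered much without changing its image under $A$. The regularized solutions inherit this property. Part (i) of the next lemma is akin to the lower bounds for the discrepancy parameter in \cite{HM}.

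\begin{lemma}\label{lem:transfer}
Let $u$ minimize \eqref{eq:P}, where $\|w\|\ls\delta$ and $\delta>0$, and let $\rho:=\|Au-f-w\|$. For all $v\in X$ and $\lambda>0$:
\begin{enumerate}[label=(\roman*)]
\item If $\rho\gs\tau\delta$ with $\tau>1$, then $\TV(u)\ls\TV(v)+\frac{\tau+1}{\tau-1}\lambda\|A(u-v)\|+\D(\lambda)$.
\item In any case, $\TV(u)\ls\TV(v)+3\lambda\|A(u-v)\|+\D(\lambda)+N$, where $N=0$ if $(2\delta)^{\sigma-1}\ls\alpha\lambda$, and $N=2(2\delta)^\sigma/\alpha$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $t:=\|A(u-v)\|$, so that $\|Av-f\|\ls\rho+t+\delta$. For (i), let $\vartheta:=t/(\rho+t-\delta)\in[0,1)$. The function $(1-\vartheta)v+\vartheta\ud$ has residual at most $(1-\vartheta)(\rho+t)+\vartheta\delta=\rho$, so by minimality its variation is at least $\TV(u)$. By convexity and \eqref{eq:dist},
\[\TV(u)-\TV(v)\ls\vartheta\big(\TV(\ud)-\TV(v)\big)\ls\D(\lambda)+\lambda t\,\frac{\rho+t+\delta}{\rho+t-\delta}.\]
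The last fraction is at most $(\tau+1)/(\tau-1)$.

For (ii) we may assume $\rho<2\delta$, since otherwise (i) applies with $\tau=2$. Comparing $u$ with $u+\vartheta(v-u)$ for $\vartheta\in(0,1)$ gives
\[\sigma\alpha\vartheta\big(\TV(u)-\TV(v)\big)\ls(\rho+\vartheta t)^\sigma-\rho^\sigma.\]
Letting $\vartheta\to0$ we find $\TV(u)-\TV(v)\ls(2\delta)^{\sigma-1}t/\alpha$, which settles the case $(2\delta)^{\sigma-1}\ls\alpha\lambda$. In the other case we compare with $\ud$:
\[\TV(u)\ls\TV(\ud)+\delta^\sigma/\alpha\ls\TV(v)+\D(\lambda)+\lambda t+3\lambda\delta+\delta^\sigma/\alpha.\]
The last two terms add up to at most $2(2\delta)^\sigma/\alpha$.
\end{proof}

We now eliminate the operator from these inequalities.

\begin{definition}\label{def:am}
Let $\kappa\in[0,1)$ and $e:(0,r_0]\to[0,\infty)$. We call $u\in X$ a \emph{$(\kappa,e)$-minimizer} if
\begin{equation}\label{eq:am}
\TV(u)\ls\TV(u-\phi)+\kappa\TV(\phi)+e(r)
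\end{equation}
for all $r\in(0,r_0]$ and all $\phi\in X$ with $|\{\phi\neq0\}|\ls r^d$. We write
\[W_e(r):=\sum_{j\gs0}(2^{-j}r)^{1-d}\,e(2^{-j}r).\]
\end{definition}

If $u$ is a $(\kappa,e)$-minimizer, so is $-u$.

\begin{prop}\label{prop:am}
In each of the three settings there are $\kappa<1$, $r_0>0$ and functions $e_n$ on $(0,r_0]$ such that, for large $n$, both $u_n$ and $\ud$ are $(\kappa,e_n)$-minimizers and
\begin{equation}\label{eq:W}
W_{e_n}(r)\ls W(r)+\xi_n\quad\text{for all }r\in(0,r_0].
\end{equation}
Here $W$ is finite and nondecreasing with $W(0^+)=0$, and $\xi_n\to0$.
\end{prop}
\begin{proof}
Consider first (H1) and (H2), and let $K=3$ and $K=(\tau+1)/(\tau-1)$ respectively. Given $r\ls r_0:=1/2$ and $\phi$ as in Definition \ref{def:am}, take $\psi$ from \eqref{eq:mod}. We apply Lemma \ref{lem:transfer} with
\[v=u_n-\phi+\psi,\qquad\lambda=\frac1{4K\omega(r)}.\]
Then $\TV(v)\ls\TV(u_n-\phi)+\frac12\TV(\phi)$ and $K\lambda\|A(u_n-v)\|\ls\frac14\TV(\phi)$. This gives \eqref{eq:am} with
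\[\kappa=\tfrac34,\qquad e_n=e+N_n,\qquad e(r):=\D\Big(\frac1{4K\omega(r)}\Big),\]
where $N_n(r)$ is the term $N$ of the lemma in (H1), and zero in (H2). For $\ud$ the same argument applies, with \eqref{eq:dist} in place of the lemma. Since $e$ is nondecreasing,
\[W_e(r)\ls W(r):=2^d\int_0^{2r}e(t)\,t^{-d}\dd t,\]
and $W$ has the stated properties by \eqref{eq:D}.

It remains to bound $W_{N_n}$ in (H1). Let $r_n:=r_A(\delta_n)$, so that $\omega(r_n)=\delta_nr_n^{1-d}$. For $r\ls r_n$ we have
\[\frac{(2\delta_n)^{\sigma-1}}{\alpha_n\lambda}\ls12\cdot2^{\sigma-1}\frac{\delta_n^\sigma}{\alpha_nr_n^{d-1}},\]
which is less than $1$ for large $n$ by \eqref{eq:choice}. Thus $N_n$ vanishes on $(0,r_n]$: the noise does not act below the resolution. Summing a geometric series over the remaining scales, we get
\[W_{N_n}(r)\ls\xi_n:=\frac{4(2\delta_n)^\sigma}{\alpha_nr_n^{d-1}}\to0.\]

In (H3), choose $\kappa<1$ with $\eta<\kappa\Theta_d$. By \eqref{eq:crit} and equiintegrability of $|v_n^0|^d$, there is $r_0$ such that $v_n$ and $A^\ast p$ have norm at most $\kappa\Theta_d$ in $L^d(E)$ whenever $|E|\ls r_0^d$. Then $\TV(u_n)-\TV(u_n-\phi)\ls\int v_n\phi\ls\kappa\TV(\phi)$, and likewise for $\ud$. So we can take $e_n=0$.
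\end{proof}

\section{Convergence of level-sets without compact support}\label{sec:main}
Because of the additive error in \eqref{eq:am}, we cannot expect density estimates for each level-set separately. We work instead with layers of levels, beginning with a comparison on balls.

\begin{lemma}\label{lem:ball}
Let $u$ be a $(\kappa,e)$-minimizer and let $T=g(u)$, with $g$ nondecreasing and $1$-Lipschitz. For every $x$ and almost every $\rho>0$ the following holds. If $\phi:=T1_{B(x,\rho)}$ vanishes almost everywhere outside $\Omega$, and $|\{\phi\ne0\}|\ls r^d$ with $r\ls r_0$, then
\[(1-\kappa)\TV(\phi)\ls2\int_{\partial B(x,\rho)}|T|\dd\mathcal H^{d-1}+e(r).\]
\end{lemma}
\begin{proof}
Both $T$ and $u-T$ are nondecreasing functions of $u$, so $\TV(u)=\TV(T)+\TV(u-T)$ by the coarea formula. For almost every $\rho$, both traces of $T$ on $\partial B(x,\rho)$ coincide with $T$, and then $\TV(\phi)+\TV(T-\phi)=\TV(T)+2\int_{\partial B(x,\rho)}|T|$. Hence
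\[\TV(u-\phi)\ls\TV(u-T)+\TV(T-\phi)=\TV(u)-\TV(\phi)+2\int_{\partial B(x,\rho)}|T|,\]
and we conclude with \eqref{eq:am}.
\end{proof}

The next proof is De Giorgi's truncation method \cite{DG}, with the increments of the levels adapted to the error at each scale, in the spirit of the potential estimates of \cite{KM}. We set $c_\kappa:=2^{-d}(1-\kappa)\Theta_d$.

\begin{theorem}\label{thm:sup}
Let $u$ be a $(\kappa,e)$-minimizer, let $R>0$, and assume $r:=c_\kappa R/8\ls r_0$. Let $x\in\R^d$ and $s\in\R$ be such that $s\gs0$ or $|B(x,R)\setminus\Omega|=0$. Then
\[|\{u>s\}\cap B(x,R)|\ls r^d\quad\Longrightarrow\quad u\ls s+W_e(r)/c_\kappa\ \text{ a.e.\ in }B(x,R/2).\]
\end{theorem}
\begin{proof}
We may assume $W_e(r)<\infty$. Let $r_j=2^{-j}r$ and $R_j=(1+2^{-j})R/2$. Take any summable sequence $h_j>e(r_j)/(c_\kappa r_j^{d-1})$, and set $s_0=s$ and $s_{j+1}=s_j+h_j$. We prove by induction that
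\[V_j:=|\{u>s_j\}\cap B(x,R_j)|\ls r_j^d,\]
which holds for $j=0$ by assumption.

Suppose it holds for $j$, and let $T=\min((u-s_j)^+,h_j)$. The integral of $T$ over $B(x,R_j)$ is at most $h_jr_j^d$, and $R_j-R_{j+1}=2^{-j-2}R$. So for a set of radii $\rho\in(R_{j+1},R_j)$ of positive measure,
\[2\int_{\partial B(x,\rho)}T\dd\mathcal H^{d-1}\ls\frac{2^{j+3}h_jr_j^d}{R}=c_\kappa h_jr_j^{d-1}.\]
The function $\phi=T1_{B(x,\rho)}$ vanishes almost everywhere outside $\Omega$ by the assumption on $x$ and $s$, and $|\{\phi\ne0\}|\ls r_j^d$. It equals $h_j$ on a set of measure at least $V_{j+1}$. The Sobolev inequality and Lemma \ref{lem:ball} give
\[(1-\kappa)\Theta_d\,h_jV_{j+1}^{1/d'}\ls c_\kappa h_jr_j^{d-1}+e(r_j)\ls2c_\kappa h_jr_j^{d-1}=(1-\kappa)\Theta_d\,h_jr_{j+1}^{d-1},\]
that is, $V_{j+1}\ls r_{j+1}^d$. Letting $j\to\infty$ we obtain $u\ls s+\sum_jh_j$ almost everywhere in $B(x,R/2)$, and $\sum_jh_j$ can be taken arbitrarily close to $W_e(r)/c_\kappa$.
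\end{proof}

This bound converts closeness in measure into geometric closeness. We say that $u$ and $v$ are \emph{$(R,\eps)$-close} if for all $x\in\R^d$ and both signs
\[\esup_{B(x,R/2)}(\pm u)\ls\esup_{B(x,R)}(\pm v)+\eps,\]
and the same holds with $u$ and $v$ exchanged.

\begin{lemma}\label{lem:close}
Let $u,v$ be $(\kappa,e)$-minimizers, let $R,\eps>0$, and assume $r:=c_\kappa R/8\ls r_0$. If $W_e(r)\ls c_\kappa\eps/2$ and $|\{|u-v|>\eps/2\}\cap B(x,R)|\ls r^d$ for all $x$, then $u$ and $v$ are $(R,\eps)$-close.
\end{lemma}
\begin{proof}
By symmetry it suffices to prove one of the four inequalities. Let $s:=\esup_{B(x,R)}v+\eps/2$, which we may assume finite. Then $|\{u>s\}\cap B(x,R)|\ls r^d$. If $s<0$, then $v\neq0$ almost everywhere in the ball, so $|B(x,R)\setminus\Omega|=0$. Hence Theorem \ref{thm:sup} applies, and gives $u\ls s+\eps/2$ in $B(x,R/2)$.
\end{proof}

We can now prove the main result. Call a ball rational if its center and radius are rational, and define the countable set
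\[S(\ud):=\{0\}\cup\Big\{\esup_B\ud,\ \einf_B\ud\ \Big|\ B\text{ a rational ball}\Big\}.\]

\begin{theorem}\label{thm:main}
Assume (H1), (H2) or (H3). Along any subsequence for which $u_n$ converges in $L^1_{\mathrm{loc}}(\R^d)$ to a minimal solution $\ud$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The function $\ud$ is bounded, the $u_n$ are uniformly bounded for large $n$, and
\[d_H(\Gamma(u_n),\Gamma(\ud))\to0.\]
\item For every $s\notin S(\ud)$, the sets $E^s(u_n)$, $F^s(u_n)$ and $\partial^su_n$ converge in Hausdorff distance to $E^s(\ud)$, $F^s(\ud)$ and $\partial^s\ud$.
\end{enumerate}
In the cases listed in Proposition \ref{prop:conv}(i) such subsequences exist, and if the minimal solution is unique the conclusions hold for the whole sequence.
\end{theorem}
\begin{proof}
Fix $\eps>0$, and let $R\ls\eps$ be so small that $r=c_\kappa R/8\ls r_0$ and $W(r)\ls c_\kappa\eps/4$. By Propositions \ref{prop:conv}(ii) and \ref{prop:am} and Lemma \ref{lem:close},
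\begin{equation}\label{eq:close}
u_n\text{ and }\ud\text{ are }(R,\eps)\text{-close for all large }n.
\end{equation}
Since $|\{|\ud|>s\}|\ls r^d$ for large $s$, Theorem \ref{thm:sup} shows that $\ud$ is bounded. Since $\{|\ud|>\eps/2\}$ has finite measure, it also shows that $|\ud|\ls\eps$ outside some ball. By \eqref{eq:close}, for large $n$ the $u_n$ are uniformly bounded, and
\begin{equation}\label{eq:far}
|u_n|,\ |\ud|\ls2\eps\quad\text{a.e.\ outside a closed ball }K_\eps\text{ independent of }n.
\end{equation}

Let $(u,v)$ be $(u_n,\ud)$ or $(\ud,u_n)$, and let $(x,t)\in\Gamma(u)$. By \eqref{eq:close} there is $t'$ with $|t-t'|\ls\eps$ and $\einf_{B(x,R)}v\ls t'\ls\esup_{B(x,R)}v$. We claim that $(y,t')\in\Gamma(v)$ for some $y\in\overline{B(x,R)}$. Otherwise the disjoint open sets $\{\overline v<t'\}$ and $\{\underline v>t'\}$ cover this ball, so one of them contains it. By compactness, $\esup_{B(x,R)}v<t'$ or $\einf_{B(x,R)}v>t'$, a contradiction. Thus $d_H(\Gamma(u_n),\Gamma(\ud))\ls2\eps$ for large $n$, which proves (i).

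Now let $s\notin S(\ud)$, and let $(Z_n,Z)$ be one of the three pairs of sets in (ii). We show:
\begin{enumerate}[label=(\alph*)]
\item every $x\notin Z$ has a neighborhood that misses $Z_n$ for large $n$;
\item every rational ball that meets $Z$ also meets $Z_n$ for large $n$.
\end{enumerate}
If $x\notin E^s(\ud)$, then $\esup_B\ud\ls s$ on a rational ball $B\ni x$, and the inequality is strict because $s\notin S(\ud)$. By \eqref{eq:close} with small $\eps$, we have $u_n<s$ almost everywhere in a fixed neighborhood of $x$ for large $n$. This is (a) for $E^s$. The argument for $F^s$ is symmetric, and together they give (a) for the boundaries.

If a rational ball $B$ meets $E^s(\ud)$, then $\esup_B\ud>s$. If it meets $F^s(\ud)$, then $\einf_B\ud\ls s$, and again the inequality is strict. In both cases (b) follows from convergence in measure. For the boundaries it then follows because a ball meeting $E^s(u_n)$ and $F^s(u_n)$ meets $\partial^su_n$.

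Finally, by \eqref{eq:far} with $2\eps<|s|$, the sets $Z_n$ and $Z$ coincide outside a compact set $K$ for large $n$. Given $t>0$, cover $\{x\in K\mid\operatorname{dist}(x,Z)\gs t\}$ by finitely many neighborhoods from (a), and cover $Z\cap K$ by finitely many rational balls that meet $Z$ and have diameter less than $t$. This gives $d_H(Z_n,Z)\ls t$ for large $n$. The last assertion of the theorem follows from Proposition \ref{prop:conv}(i).
\end{proof}

\begin{remark}
The quotient in \eqref{eq:choice} equals $\omega(r_A(\delta_n))\,\delta_n^{\sigma-1}/\alpha_n$, so it tends to zero whenever $\delta_n^{\sigma-1}/\alpha_n$ is bounded. By Proposition \ref{prop:mod}(i), the hypotheses of \cite[Thm.\ 2]{IM} with $q<d'$ therefore imply (H1), and for $q=d'$ they imply (H3). For compact operators on $L^{d'}$, setting (H1) also removes the smallness condition on $\delta_n^{\sigma-1}/\alpha_n$.
\end{remark}

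\begin{remark}
In \cite[Sec.\ 5.2]{IM} an example with $q<d'$ is given in which the minimizers cannot have a common compact support. This is compatible with Theorem \ref{thm:main}: by \eqref{eq:far}, whatever escapes to infinity has vanishing amplitude, and is not seen at any fixed level $s\ne0$.
\end{remark}

\section{Behavior at the resolution limit}\label{sec:res}
So far we have only used upper bounds on $A$. We now assume in addition that local averages at scales above the resolution can be recovered from the data. Precisely, we require a Schwartz function $k$ with $\int k=1$ and a constant $c_0\in(0,1]$ such that
\begin{equation}\label{eq:L}
\mu(c_0r)\,\|k_r\ast v\|_{L^\infty}\ls\|Av\|\quad\text{for all }v\in X\text{ and }r\in(0,1].\tag{L}
\end{equation}
A constant factor on the right can be absorbed by decreasing $c_0$. We will use the elementary inequalities
\begin{equation}\label{eq:moll}
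\|v-k_r\ast v\|_{L^1(\R^d)}\ls Cr\TV(v),\qquad\|v-k_r\ast v\|_{L^1(B(x,R))}\ls Cr\sup_y|Dv|(B(y,R)),
\end{equation}
with $C=\int|y||k(y)|\dd y$. For smooth $v$ they follow by integrating the gradient along segments, and in general by mollification. By \eqref{eq:L} and the first of them, $A$ is injective on $X$, and under (H1) or (H2) the whole sequence $u_n$ converges to $\ud$ in $L^1_{\mathrm{loc}}$.

\subsection{Convergence rates}

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:L} and either (H1) or (H2), and let $t_n\to0$ be positive numbers with $\|Au_n-f\|\ls t_n$. For every $\eps>0$ there is $C_\eps$ such that $u_n$ and $\ud$ are $(C_\eps r_A(t_n),\eps)$-close for large $n$. In particular, if $\ud$ takes finitely many values on $\R^d$ and $s$ is not one of them, then
\[d_H(E^s(u_n),E^s(\ud))+d_H(\partial^su_n,\partial^s\ud)=O(r_A(t_n)).\]
Under (H2) these statements hold with $r_A(\delta_n)$ in place of $r_A(t_n)$.
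\end{theorem}
\begin{proof}
For large $n$, the functions $u_n$ and $\ud$ are uniformly bounded by Theorem \ref{thm:main}, and $e_n(r)\ls Cr^{d-1}$ by \eqref{eq:W}. Lemma \ref{lem:ball} with $g$ the identity and $\rho\in(R,2R)$ then shows that $v_n:=u_n-\ud$ satisfies
\[|Dv_n|(B(y,R))\ls CR^{d-1}\quad\text{for all }y\text{ and all }R\ls R_0,\]
with $C$ and $R_0>0$ independent of $n$.

Let $\eta\in(0,1)$ and $R_n:=r_A(t_n)/(c_0\eta^2)$, which tends to zero. Since $\mu(r)/r$ is nondecreasing, $\mu(c_0\eta R_n)\gs t_n/\eta$. Using \eqref{eq:L} and \eqref{eq:moll} at scale $\eta R_n$, we get for all $x$ and large $n$
\[\int_{B(x,R_n)}|v_n|\ls|B(x,R_n)|\,\frac{t_n}{\mu(c_0\eta R_n)}+C\eta R_n^d\ls C\eta R_n^d.\]
For $\eta$ small in terms of $\eps$, this implies $|\{|v_n|>\eps/2\}\cap B(x,R_n)|\ls(c_\kappa R_n/8)^d$. Moreover $W_{e_n}(c_\kappa R_n/8)\to0$ by \eqref{eq:W}. Lemma \ref{lem:close} now gives the first claim.

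If $u$ and $v$ are $(R,\eps)$-close, the definitions give, for every $s$,
\[E^{s+2\eps}(u)\subseteq E^s(v)+B(0,R),\qquad F^{s-2\eps}(u)\subseteq F^s(v)+B(0,R).\]
Choose $\eps$ so that $\ud$ takes no value in $[s-2\eps,s+2\eps]$, and use these inclusions for both orderings of $u_n$ and $\ud$. They show that $d_H(E^s(u_n),E^s(\ud))$ and $d_H(F^s(u_n),F^s(\ud))$ are at most $R_n$. The same bound follows for the boundaries, since a ball meeting $E^s(v)$ and $F^s(v)$ meets $\partial^sv$. Finally, under (H2) we may take $t_n=(\tau'+1)\delta_n$, and then $r_A(t_n)\ls(\tau'+1)r_A(\delta_n)$. The argument above applies equally with this upper bound in the definition of $R_n$.
\end{proof}

\subsection{Necessity of the parameter choice}
For moduli of power type, condition \eqref{eq:choice} describes exactly the a priori choices for which the level-sets converge.

\begin{theorem}\label{thm:sharp}
Let $q=d'$ or $|\Omega|<\infty$. Assume that $A$ has the modulus $\omega(r)=Lr^\gamma$, that \eqref{eq:L} holds with a nonnegative compactly supported $k$, and that \eqref{eq:D} holds. Let $\theta$ be as in \eqref{eq:theta}, and let $\alpha_n,\delta_n\to0$ be positive. Then the following are equivalent:
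\begin{enumerate}[label=(\roman*)]
\item $\delta_n^{\sigma-\theta}/\alpha_n\to0$.
\item For all $w_n$ with $\|w_n\|\ls\delta_n$ and all minimizers $u_n$ of $(P_{\alpha_n,w_n})$, we have $d_H(E^s(u_n),E^s(\ud))\to0$ for almost every $s$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{thm:main} shows that (i) implies (ii) and, applied to exact data, that $\ud$ is bounded. Suppose that (i) fails. Passing to a subsequence and decreasing $\delta_n$, we may assume that $\delta_n^{\sigma-\theta}=c\,\alpha_n$ for a constant $c>0$.

Let $h\in(0,1)$ be a small number, to be fixed below. Take any ball $B\subseteq\Omega$, let $M:=\esup_B\ud$, and let $x_0\in B$ be a Lebesgue point of $\ud$ with $\ud(x_0)>M-h/8$. The constants $C$ below do not depend on $h$, $x_0$ or $n$.

\emph{The noise.} Define $r_n\to0$ by $\Theta_d\,h\,\mu(r_n)=\delta_n$. Let $B_n$ be the ball of center $x_0$ and measure $r_n^d$, which lies in $\Omega$ for large $n$. Put $\phi_n:=h1_{B_n}$, so that $\TV(\phi_n)=\Theta_dhr_n^{d-1}$. With $\psi_n$ from \eqref{eq:mod}, set
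\[\chi_n:=\phi_n-\psi_n,\qquad w_n:=A\chi_n.\]
Then $\|w_n\|\ls\delta_n$ and $\TV(\chi_n)\ls\frac32\Theta_dhr_n^{d-1}=Ch^{1-\theta}\delta_n^\theta$.

\emph{The noise is fitted.} Write $\|A(u_n-\ud-\chi_n)\|=y_n\delta_n$. Comparing $u_n$ with $\ud+\chi_n$, which has zero residual, and using \eqref{eq:dist}, we have for every $\lambda>0$
\[\frac{y_n^\sigma\delta_n^\sigma}{\sigma\alpha_n}\ls\TV(\chi_n)+\TV(\ud)-\TV(u_n)\ls Ch^{1-\theta}\delta_n^\theta+\D(\lambda)+\lambda(1+y_n)\delta_n.\]
By \eqref{eq:Dpower} and monotonicity, $\D(\lambda)=o(\lambda^{-\theta/(1-\theta)})$ as $\lambda\to\infty$. Taking $\lambda=(h/\delta_n)^{1-\theta}$ and dividing by $\delta_n^\theta$ gives, for fixed $h$,
\[y_n^\sigma\ls Ch^{1-\theta}(1+y_n)+o(1).\]
Since $\sigma\gs1$, for small $h$ and large $n$ this forces first $y_n\ls1$ and then $y_n\ls Ch^{(1-\theta)/\sigma}$.

\emph{The noise becomes visible.} Denote by $\langle\cdot\rangle_n$ the mean over $B_n$. By the H\"older and Sobolev inequalities, $\langle\psi_n\rangle_n\ls r_n^{1-d}\TV(\psi_n)/\Theta_d\ls h/2$, so $\langle\chi_n\rangle_n\gs h/2$. By \eqref{eq:moll} there is $\eta\in(0,1)$, depending only on $d$ and $k$, such that $\langle k_{\eta r_n}\ast\chi_n\rangle_n\gs h/3$. By \eqref{eq:L},
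\[\|k_{\eta r_n}\ast(u_n-\ud-\chi_n)\|_{L^\infty}\ls\frac{y_n\Theta_d\,h\,\mu(r_n)}{\mu(c_0\eta r_n)}=Cy_nh.\]
We fix $h$ so small that this is at most $h/12$ for large $n$. Since $x_0$ is a Lebesgue point, $\langle k_{\eta r_n}\ast\ud\rangle_n\to\ud(x_0)$. Altogether,
\[\liminf_n\,\langle k_{\eta r_n}\ast u_n\rangle_n\gs\ud(x_0)+h/4>M+h/8.\]
The left side involves averages of $u_n$ against probability densities supported in $B(x_0,Cr_n)$. Therefore, for every $s\in[M,M+h/8]$ and large $n$, the set $E^s(u_n)$ meets $B(x_0,Cr_n)$. But $E^s(\ud)$ does not meet $B$, so (ii) fails on an interval of levels.
\end{proof}

\section{Remarks on tomography and deblurring}\label{sec:ex}
We end with two standard operators, taking $\sigma=2$. Both are injective, so every $\ud\in X$ is the unique minimal solution for its data. To verify \eqref{eq:D} we use approximate calibrations. If $z$ is a Schwartz vector field with $|z|\ls1$ and $|\int v\div z|\ls\lambda\|Av\|$ for all $v\in X$, then $\TV(v)\gs\int v\div z\gs\int\ud\div z-\lambda\|Av-f\|$. Hence
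\begin{equation}\label{eq:calib}
\D(\lambda)\ls\TV(\ud)+\int z\cdot\mathrm{d}D\ud.
\end{equation}

\paragraph{The Radon transform.}
Let $\Omega$ be bounded and let $A$ be the Radon transform, with $Y=L^2(\mathbb S^{d-1}\times\R)$. By the Fourier slice theorem \cite{Nat}, $\|Av\|$ is a constant multiple of $\|v\|_{\dot H^{-(d-1)/2}}$. By Sobolev embedding, $A$ is bounded on $L^q$ for $q=2d/(2d-1)$, so it has a modulus $Cr^{1/2}$. Moreover $\|k_r\|_{\dot H^{(d-1)/2}}=Cr^{1/2-d}$, so \eqref{eq:L} holds for any standard mollifier. Under \eqref{eq:D}, Theorem \ref{thm:sharp} says that the level-sets converge for all noise of size $\delta$ \emph{if and only if}
\[\delta^{\frac{2d}{2d-1}}/\alpha\to0.\]
In the plane this is $\delta^{4/3}/\alpha\to0$, to be compared with the boundedness of $\delta/\alpha$ required in \cite{IM}. If $\ud$ also takes finitely many values, the discrepancy principle locates its edges to within $O(\delta^{2/(2d-1)})$ by Theorem \ref{thm:rate}.

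Condition \eqref{eq:D} holds for every bounded radially nonincreasing $\ud$ with compact support in $\Omega$. To see this, let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $B(0,1/2)$ and to $1$ outside $B(0,1)$. For $J$ large, the field
\[z(x)=\big(\chi(x/r)-\chi(2^{-J}x/r)\big)\,x/|x|\]
equals $x/|x|$ on $\Omega\setminus B(0,r)$. It is a telescoping sum of dilates of one field in $C_c^\infty$, so $\|\div z\|_{\dot H^{(d-1)/2}}\ls C\sum_{j\gs0}(2^jr)^{-1/2}$. By \eqref{eq:calib}, $\D(Cr^{-1/2})\ls2|D\ud|(B(0,r))$, and
\[\int_0^1|D\ud|(B(0,r))\frac{\dd r}{r^d}\ls C\int|x|^{1-d}\dd|D\ud|=C'\|\ud\|_{L^\infty}.\]
In contrast, \eqref{eq:SC} fails already for $\ud=(1-|x|^2)^+$. Indeed, it implies $\per(\{\ud>s\})=\int_{\{\ud>s\}}A^\ast p$ for almost every $s>0$. By the isoperimetric inequality, this excludes level-sets of arbitrarily small positive measure.

\paragraph{Gaussian deblurring.}
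Let $\Omega=\R^d$, $q=d'$, $Y=L^2(\R^d)$ and $\widehat{Av}=e^{-|\xi|^2}\hat v$. Let $k$ be a real Schwartz function with $\hat k=1$ on $B(0,1/2)$ and $\hat k=0$ outside $B(0,1)$. In Definition \ref{def:mod} we take $\psi=k_{Mr}\ast\phi$. By \eqref{eq:small}, $\TV(\psi)\ls C\|\phi\|_{L^1}/(Mr)\ls\frac12\TV(\phi)$ for a large constant $M$, and for some $b>0$
\[\|A(\phi-\psi)\|\ls C\|\phi\|_{L^1}\Big(\int_{|\xi|\gs1/(2Mr)}e^{-2|\xi|^2}\dd\xi\Big)^{1/2}\ls Ce^{-b/r^2}\TV(\phi).\]
So $\omega(r)=Ce^{-b/r^2}$ is a modulus, and $r_A(\delta)$ is of order $|\log\delta|^{-1/2}$. Condition \eqref{eq:L} holds for small $c_0$, because $\|k_r\ast v\|_{L^\infty}\ls Cr^{-d/2}e^{1/r^2}\|Av\|$.

\begin{prop}\label{prop:gauss}
For Gaussian deblurring, \eqref{eq:D} holds in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item $\ud$ is a finite linear combination of characteristic functions of bounded open sets with pairwise disjoint boundaries of class $C^{d+1}$;
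\item $d=2$ and $\ud$ is as in (i), but with boundaries of class $C^{1,\beta}$, $1/2<\beta\ls1$;
\item $d=2$ and $\ud\in C_c^3(\R^2)$.
\end{enumerate}
\end{prop}
\begin{proof}
It suffices to find $a>d-1$ and, for small $r$, Schwartz fields $z$ with $|z|\ls1$, $\|z\|_{L^2}\ls C$ and $\hat z=0$ outside $B(0,1/r)$, for which the right side of \eqref{eq:calib} is at most $Cr^a$. Indeed, by Plancherel's theorem \eqref{eq:calib} then applies with $\lambda=Cr^{-1}e^{1/r^2}$. Hence $\D(\lambda)\ls C(\log\lambda)^{-a/2}$ for large $\lambda$, and $\D(c/\omega(r))=O(r^a)$ for every $c>0$. Write $D\ud=-\nu|D\ud|$.

In case (i), $\nu$ extends to a field $\zeta\in C_c^d$ with $|\zeta|\ls1$. All moments of $k$ of positive order vanish, so $\|k_r\ast\zeta-\zeta\|_{L^\infty}\ls Cr^d$. The field $z=k_r\ast\zeta/(1+Cr^d)$ gives $a=d$.

In the other two cases we take $z=\tilde k_r\ast\zeta$, where $\tilde k\gs0$ is an even Schwartz function of integral one with spectrum in the unit ball. In case (ii), let $\zeta$ be a $\beta$-H\"older unit field extending $\nu$ to a bounded neighborhood of the edges, and zero elsewhere. For unit vectors $1-\zeta\cdot\nu=|\zeta-\nu|^2/2$, so $1-\zeta(x-y)\cdot\nu(x)\ls C|y|^{2\beta}$ for $x$ on an edge and all $y$. Integrating against $\tilde k_r(y)$ and $|D\ud|$ gives $a=2\beta$. In case (iii), let $\zeta=-\nabla\ud/|\nabla\ud|$ where $\nabla\ud\ne0$, and zero elsewhere. The right side of \eqref{eq:calib} is then $\int\zeta\cdot(\tilde k_r\ast\nabla\ud-\nabla\ud)\ls Cr^2$, so $a=2$.
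\end{proof}

For all these images, the conclusions of Theorem \ref{thm:main} hold with the discrepancy principle, and with every a priori choice such that
\[\alpha\to0\quad\text{and}\quad\frac{\delta^2}{\alpha}\,|\log\delta|^{\frac{d-1}2}\to0.\]
We do not know whether the logarithm is needed. In cases (i) and (ii), the discrepancy principle locates the edges to within $O(|\log\delta|^{-1/2})$. Under \eqref{eq:SC}, the curvature of each edge of a planar image would be the restriction of the real analytic function $\pm A^\ast p$. Results based on the source condition therefore apply to none of the images in (ii) that have a non-analytic edge.

\end{document}
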